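\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{modelS}{Model S}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Simple Cycles and Free Cumulants: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-temperature expansions of spin models with rotationally invariant couplings are resummed with the help of a theorem of Maillard, Foini, Lage Castellanos, Krzakala, M\'ezard and Zdeborov\'a. It states that the normalised sum of $J_{i_1i_2}\cdots J_{i_pi_1}$ over pairwise distinct indices converges in $L^2$ to the $p$-th free cumulant of the spectrum of $J$. We give a short and self-contained proof. A random colouring of the indices turns the sum into the trace of a product of matrices, and one integration by parts shows that such traces obey the recursion which computes free cumulants. The limit and the concentration are obtained together, with a mean square error of order $N^{-2}$. The argument needs no spherical integral, Weingarten function, non-crossing partition or concentration inequality.
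\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

\subsection{Background and related works}\label{subsec:background}

Mean-field equations for disordered systems, and for the inference problems that can be written as such, are often derived by expanding the free entropy at high temperature \cite{Ple82,GY91}. With independent couplings the expansion stops at second order. With a rotationally invariant coupling matrix $J$ all orders may contribute, as Parisi and Potters found for orthogonal couplings \cite{PP95}. The term of order $p$ then involves the \emph{simple cycle}
\begin{equation}\label{eq:cycle}
\cC_p(J)\equiv\frac1N\sum_{\substack{i_1,\dots,i_p\\ \text{pairwise distinct}}}J_{i_1i_2}J_{i_2i_3}\cdots J_{i_pi_1}.
\end{equation}
Theorem~1 of Maillard et al.\ \cite{MFL19} identifies its limit as a free cumulant. This is why the $\cR$-transform appears in the resummed free entropy.

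Two approaches to this theorem are in use. The first, that of \cite{MFL19}, differentiates the large-$N$ asymptotics of finite-rank spherical integrals \cite{GM05}, which requires exchanging the derivatives with the limit. It then bounds the variance by examining all the diagrams made of two glued cycles. For the mean in the unitary case, Bernard and Hruza have a short argument that also starts from spherical integrals \cite{BH24}; see \cite[Sec.~4.4]{LZ25}.

The second approach is Weingarten calculus \cite{CS06}. It relates cyclic products of entries to free cumulants in the unitary case \cite{CMSS07} and in the orthogonal case \cite{CC07}; see \cite{SW24} for the history. It also gives the limits of general diagrams \cite{CDM16}. A recent treatment of the orthogonal case is Appendix~B of Gorini, Jones, Kunisky and Pesenti \cite{GJKP26}, which combines the Weingarten formula, M\"obius inversion on non-crossing partitions, and a separate concentration argument. These works prove more than the theorem considered here. Our aim is to show that the theorem itself follows directly from the invariance of the Haar measure.

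\subsection{Main result, and structure of the paper}\label{subsec:main}

We write $\|\cdot\|$ for the operator norm. The ensemble is the one of \cite{MFL19}.

\begin{modelS}[Rotationally invariant symmetric matrix]
Let $J=ODO^\intercal$, where $O$ is Haar distributed on $\mathcal O(N)$ and independent of the real diagonal matrix $D$. Almost surely as $N\to\infty$, the empirical spectral distribution $\rho_D^{(N)}$ of $D$ converges weakly to a fixed compactly supported law $\rho_D$, and the extreme eigenvalues of $D$ converge to the extremities of its support.
\end{modelS}

The $\cR$-transform of a compactly supported probability measure $\mu$ is the function, analytic near $0$, such that
\begin{equation}\label{eq:R}
\int\frac{\mu(\dd\lambda)}{\cR(z)+1/z-\lambda}=z\qquad\text{for small }z\neq0.
\end{equation}
The \emph{free cumulants} of $\mu$ are defined by $\cR(z)=\sum_{p\ge1}c_p(\mu)z^{p-1}$.

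\begin{theorem}[{\cite[Theorem~1]{MFL19}}]\label{thm:main}
Let $J$ follow Model~S and let $p\ge1$. Almost surely with respect to $D$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\EE_O\big|\cC_p(J)-c_p(\rho_D)\big|^2=0.
\end{equation}
The limit also holds for the expectation over both $O$ and $D$ if $\|D\|^{2p}$ is uniformly integrable.
\end{theorem}

\paragraph{Remark}
Averaging over $O$ is the convention of \cite[Sec.~5.2]{MFL19}. The last assertion covers bounded spectra, as well as the Gaussian and Wishart ensembles. For the joint average some integrability assumption is unavoidable, and Appendix~\ref{sec:appendix} gives the exact one.

\medskip
We obtain Theorem~\ref{thm:main} from an estimate that holds at every size.

\begin{theorem}[Finite-size estimate]\label{thm:finite}
For each $p\ge1$ there is a constant $K_p$ such that, for every $N\ge1$ and every deterministic real diagonal $D$, the matrix $J=ODO^\intercal$ satisfies
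\begin{equation}\label{eq:finite}
\EE_O\big|\cC_p(J)-c_p(\rho_D^{(N)})\big|^2\le K_p\,\frac{\|D\|^{2p}}{N^2}.
\end{equation}
\end{theorem}

The paper is organised as follows.
\begin{itemize}
\item \textbf{The proof.} Sec.~\ref{sec:proof} contains the whole proof of both theorems and quotes no result from the literature. We colour the indices at random with $p$ colours, so that $\cC_p(J)$ becomes an average of traces of $P_1J\cdots P_pJ$, with $P_a$ the projection on colour $a$. The relations $P_aP_b=0$ for $a\neq b$ then reduce the loop equation for these traces to a recursion for the free cumulants.
\item \textbf{Consequences for the high-temperature expansion.} Sec.~\ref{sec:consequences} treats a single cycle and cycles carrying inhomogeneous variances. It also shows that the order $N^{-2}$ cannot be improved in general.
\end{itemize}

\paragraph{Origin of the ingredients}
Each tool is known, and our contribution is to combine them. The random colouring is the colour-coding of Alon, Yuster and Zwick \cite{AYZ95}. Loop (or Schwinger--Dyson) equations for Haar matrices are developed in \cite{CGM09}. The limiting form of the one below goes back to Voiculescu \cite{Voi99}, and using such equations to bound fluctuations is a standard device \cite{Gui19}. The numbers $m_{r,k}$ of Lemma~\ref{lemma:recursion} are Fan's partial moments \cite{Fan22}, which are integrals of Anshelevich's free Appell polynomials \cite{Ans04}. Their recursion appears in \cite[Proposition~1 and Remark~1]{LM24}. Finally, the limit in Lemma~\ref{lemma:words} could be derived from asymptotic freeness \cite{Voi91,CS06} and the formula for alternating moments of free variables \cite[Lecture~14]{NS06}. We prove it directly instead.

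\section{Simple cycles and free cumulants}\label{sec:proof}

We write $\tau\equiv\frac1N\Tr$, so that $|\tau(X)|\le\|X\|$, and $\|f\|_2\equiv(\EE_Of^2)^{1/2}$ for a real function $f$ of $O$. All matrices are real. The proof has three steps.
\begin{itemize}
\item In Sec.~\ref{subsec:colouring} we express the simple cycle through ordinary traces.
\item In Sec.~\ref{subsec:loop} we show that these traces satisfy an approximate quadratic equation.
\item In Sec.~\ref{subsec:solving} we solve this equation.
\end{itemize}
We conclude in Sec.~\ref{subsec:end}.

\subsection{Colouring the indices}\label{subsec:colouring}

Let $\chi_1,\dots,\chi_N$ be independent and uniform in $\{1,\dots,p\}$, and let $P_a$ be the diagonal matrix with entries $\one\{\chi_i=a\}$. Then $\|P_a\|\le1$, and $P_aP_b=0$ for $a\ne b$. One index cannot carry two colours, so
\[
p^p\,\EE_\chi\big[(P_1)_{i_1i_1}\cdots(P_p)_{i_pi_p}\big]=\one\{i_1,\dots,i_p\text{ are pairwise distinct}\}.
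\]
Summing this identity against $N^{-1}J_{i_1i_2}\cdots J_{i_pi_1}$, and then against $N^{-p}$, gives
\begin{align}
\cC_p(J)&=p^p\,\EE_\chi\,\tau(P_1JP_2J\cdots P_pJ),\label{eq:colour}\\
\theta_N&=p^p\,\EE_\chi\big[\tau(P_1)\cdots\tau(P_p)\big].\label{eq:theta}
\end{align}
Here $\theta_N$ is the proportion of $p$-tuples with distinct entries, so that $0\le1-\theta_N\le p^2/N$.

\subsection{The loop equation}\label{subsec:loop}

In this subsection and the next, $D$ is deterministic and $\|D\|\le1$.

\begin{lemma}[Loop equation]\label{lemma:loop}
Let $P_1,\dots,P_r$ be deterministic matrices of norm at most $1$, and let $B_1,\dots,B_r$ be positive integer powers of $J$. Set
\begin{equation}\label{eq:Z}
Z\equiv\sum_{a=1}^r\Big[\tau(P_1B_1\cdots P_a)\,\tau(B_a\cdots P_rB_r)-\tau(P_1B_1\cdots P_aB_a)\,\tau(P_{a+1}\cdots P_rB_r)\Big],
\end{equation}
where an empty product is the identity. Then $\|Z\|_2\le4r/N$.
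\end{lemma}

\begin{proof}
For an antisymmetric matrix $A$ and a polynomial $f$ in the entries of $O$, let $\partial_Af\equiv\frac{\dd}{\dd t}f(e^{tA}O)|_{t=0}$. This derivative is linear in $A$, and $\EE_O\,\partial_Af=0$ by invariance of the Haar measure.

Let $W\equiv P_1B_1\cdots P_rB_r$. Since $\partial_AB_a=AB_a-B_aA$, we have
\[
\partial_AW=\sum_{s=1}^{2r}\epsilon_s\,X_sAY_s,\qquad\text{while}\qquad Z=\sum_{s=1}^{2r}\epsilon_s\,\tau(X_s)\tau(Y_s).
\]
Both sums run over the $2r$ ways to cut the word $W=X_sY_s$ just before ($\epsilon_s=1$) or just after ($\epsilon_s=-1$) a factor $B_a$. Write $\partial_{ij}$ for the derivative in the direction $A^{ij}\equiv e_ie_j^\intercal-e_je_i^\intercal$. We expand the identity
\begin{equation}\label{eq:ibp}
0=\sum_{i,j}\EE_O\,\partial_{ij}(W_{ij}Z)=\EE_O\Big[Z\sum_{i,j}\partial_{ij}W_{ij}\Big]+\EE_O\Big[\sum_{i,j}W_{ij}\,\partial_{ij}Z\Big].
\end{equation}

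For the first term, $(XA^{ij}Y)_{ij}=X_{ii}Y_{jj}-X_{ij}Y_{ij}$ gives
\[
\sum_{i,j}\partial_{ij}W_{ij}=N^2Z-N\sum_{s=1}^{2r}\epsilon_s\,\tau(X_sY_s^\intercal),
\]
and the last sum is at most $2r$ in absolute value.

For the second term, note that each product $\tau(X_s)\tau(Y_s)$ contains $r$ factors $B_a$, and that $\|\partial_AB_a\|\le2\|A\|$. Hence $|\partial_AZ|\le4r^2\|A\|$ at every $O$ and for every $A$. By linearity, $\sum_{i,j}W_{ij}\partial_{ij}Z$ is the value of $\partial_AZ$ at $A=W-W^\intercal$, so it is at most $8r^2$ in absolute value.

With $y\equiv N\|Z\|_2$, eq.~\eqref{eq:ibp} and $\EE_O|Z|\le\|Z\|_2$ now give $y^2\le2ry+8r^2$. Therefore $y\le4r$.
\end{proof}

\subsection{Solving the loop equation}\label{subsec:solving}

We first put the definition of the free cumulants in recursive form.

\begin{lemma}[A recursion for the free cumulants]\label{lemma:recursion}
Let $\mu$ be a compactly supported probability measure with moments $m_k$. For $k\ge1$, define
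\begin{equation}\label{eq:recursion}
m_{1,k}\equiv m_k,\qquad m_{r,k}\equiv m_{r-1,k+1}-\sum_{a=1}^{r-1}m_{a,1}\,m_{r-a,k}\quad(r\ge2).
\end{equation}
Then $m_{r,1}=c_r(\mu)$ for all $r\ge1$.
\end{lemma}

\begin{proof}
For $k\ge0$, the function
\[
g_k(z)\equiv\int\frac{z\,\lambda^k\,\mu(\dd\lambda)}{1+z\cR(z)-z\lambda}
\]
is analytic near $0$, vanishes at $0$, and satisfies $(1+z\cR)\,g_k=z\,(m_k+g_{k+1})$. By eq.~\eqref{eq:R} we have $g_0=z$, so the case $k=0$ reads $g_1=z\cR$. Thus $g_k=zm_k+zg_{k+1}-g_1g_k$, which says that the Taylor coefficients of the $g_k$ obey eq.~\eqref{eq:recursion}. So $m_{r,1}$ is the coefficient of $z^r$ in $g_1=z\cR$.
\end{proof}

By induction, eq.~\eqref{eq:recursion} shows that $m_{r,k}$ is a fixed polynomial in the moments, and that it is multiplied by $s^{r+k-1}$ when $\mu$ is dilated by $s$. If $\mu$ is supported in $[-1,1]$, it is bounded by a constant depending only on $r$. In the next lemma $\mu=\rho_D^{(N)}$, so that $m_k=\tau(J^k)$. We write $f\simeq g$ when $\|f-g\|_2\le K/N$ with $K$ depending only on $r$.

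\begin{lemma}[Traces of coloured words]\label{lemma:words}
Let $P_1,\dots,P_r$ be deterministic matrices of norm at most $1$ such that $P_aP_b=0$ for $a\ne b$, and let $t_a\equiv\tau(P_a)$. Then for every $k\ge1$,
\begin{equation}\label{eq:words}
\tau(P_1JP_2\cdots JP_rJ^k)\simeq t_1\cdots t_r\;m_{r,k}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $r$, for all $k$ and all such families at once. Apply Lemma~\ref{lemma:loop} with $B_1=\dots=B_{r-1}=J$ and $B_r=J^k$. For $r=1$ it reads $\tau(P_1J^k)\simeq t_1m_k$, which is the claim.

Let $r\ge2$, and write $T_k(a,b)\equiv\tau(P_aJP_{a+1}\cdots JP_bJ^k)$. For $a\ge2$ we have $\tau(P_1J\cdots JP_a)=0$, by cyclicity of the trace and $P_aP_1=0$. Among the terms of eq.~\eqref{eq:Z} with a plus sign, only $a=1$ remains, and it equals $t_1T_{k+1}(2,r)$. The relation $Z\simeq0$ thus becomes
\begin{equation}\label{eq:closed}
T_k(1,r)\simeq t_1\,T_{k+1}(2,r)-\sum_{a=1}^{r-1}T_1(1,a)\,T_k(a+1,r).
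\end{equation}
The induction hypothesis applies to every trace on the right. These traces and their deterministic approximations are bounded by a constant depending only on $r$, so the approximations can be multiplied. We obtain
\[
T_k(1,r)\simeq t_1\cdots t_r\Big[m_{r-1,k+1}-\sum_{a=1}^{r-1}m_{a,1}\,m_{r-a,k}\Big]=t_1\cdots t_r\;m_{r,k}.\qedhere
\]
\end{proof}

\subsection{End of the proof}\label{subsec:end}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Both $\cC_p(J)$ and $c_p\equiv c_p(\rho_D^{(N)})$ are homogeneous of degree $p$ in $D$, so we may assume $\|D\|\le1$. By eqs.~\eqref{eq:colour} and \eqref{eq:theta},
\begin{equation}\label{eq:end}
\cC_p(J)-\theta_N\,c_p=p^p\,\EE_\chi\big[\tau(P_1J\cdots P_pJ)-\tau(P_1)\cdots\tau(P_p)\,c_p\big].
\end{equation}
For each colouring, Lemma~\ref{lemma:words} with $(r,k)=(p,1)$ and Lemma~\ref{lemma:recursion} bound the $L^2$ norm of the bracket by $K/N$, with $K$ depending only on $p$. The triangle inequality gives $\|\cC_p(J)-c_p\|_2\le(p^pK+p^2|c_p|)/N$, and $|c_p|$ is bounded in terms of $p$.
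\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $\|D\|$ stays bounded, so the moments of $\rho_D^{(N)}$ converge to those of $\rho_D$. Hence $c_p(\rho_D^{(N)})\to c_p(\rho_D)$, and eq.~\eqref{eq:main} follows from Theorem~\ref{thm:finite} applied conditionally on $D$. Moreover, eq.~\eqref{eq:colour} gives $|\cC_p(J)|\le p^p\|D\|^p$. If $\|D\|^{2p}$ is uniformly integrable, then so is $\EE_O|\cC_p(J)-c_p(\rho_D)|^2$, and its mean over $D$ tends to $0$.
\end{proof}

\section{Consequences for the high-temperature expansion}\label{sec:consequences}

\subsection{The expectation of a single cycle}

The law of $J$ is invariant under permutations of the indices, so all the terms of eq.~\eqref{eq:cycle} have the same mean. For $N\ge p$ and pairwise distinct $i_1,\dots,i_p$, we get almost surely in Model~S
\[
N^{p-1}\,\EE_O\big[J_{i_1i_2}\cdots J_{i_pi_1}\big]=\theta_N^{-1}\,\EE_O\,\cC_p(J)\xrightarrow[N\to\infty]{}c_p(\rho_D).
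\]
This recovers the average over $O$ in \cite[Theorem~2]{MFL19}.

\subsection{Inhomogeneous variances}

In the expansion of \cite{MFL19} each vertex $i$ of a cycle carries a variance $v_i$, and the series is resummed under the assumption that all the $v_i$ are equal. At each fixed order, only their mean matters, provided that they do not depend on $O$.

\begin{corollary}\label{cor:weights}
Let $D$ and $v\in\mathbb R^N$ be deterministic, and let $\bar v\equiv\frac1N\sum_iv_i$. Then
\[
\EE_O\bigg|\frac1N\sum_{\substack{i_1,\dots,i_p\\ \text{pairwise distinct}}}J_{i_1i_2}\cdots J_{i_pi_1}\prod_{a=1}^pv_{i_a}-\bar v^{\,p}\,c_p(\rho_D^{(N)})\bigg|^2\le K_p\,\frac{\|D\|^{2p}\,\|v\|_\infty^{2p}}{N^2}.
\]
\end{corollary}

\begin{proof}
By homogeneity, assume $\|D\|\le1$ and $\|v\|_\infty\le1$. Give $P_a$ the diagonal entries $v_i\one\{\chi_i=a\}$, so that Lemma~\ref{lemma:words} still applies. Eq.~\eqref{eq:end} then holds for the weighted cycle, with $\theta_N$ replaced by the sum of $N^{-p}v_{i_1}\cdots v_{i_p}$ over distinct indices. This sum differs from $\bar v^{\,p}$ by at most $p^2/N$, and we conclude as before.
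\end{proof}

The variances that extremise the free entropy may depend on $O$, and Corollary~\ref{cor:weights} does not cover that case.

\subsection{A note on the rate}

Take $N$ even and let $D$ have $N/2$ entries equal to $1$ and $N/2$ equal to $-1$. Then $c_2(\rho_D^{(N)})=1$ and $\cC_2(J)=1-\frac1N\sum_iJ_{ii}^2$. A uniform unit vector $u$ satisfies $\EE[u_i^2u_j^2]=(1+2\delta_{ij})/(N(N+2))$, which gives $\EE_OJ_{ii}^2=2/(N+2)$. By Jensen's inequality, the left-hand side of eq.~\eqref{eq:finite} for $p=2$ is at least $4/(N+2)^2$.

\appendix
\section{Averaging over the spectrum}\label{sec:appendix}

In this appendix $\EE$ denotes the expectation over both $O$ and $D$.

\paragraph{Almost sure convergence}
Choose $L$ such that $(-L,L)$ contains the support of $\rho_D$. By Theorem~\ref{thm:finite},
\[
\sum_{N\ge1}\EE\Big[\one\{\|D\|\le L\}\,\big|\cC_p(J)-c_p(\rho_D^{(N)})\big|^2\Big]<\infty,
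\]
so the quantity inside the expectation tends to $0$ almost surely. In Model~S the indicator is eventually equal to $1$. Hence $\cC_p(J)\to c_p(\rho_D)$ almost surely, with no further assumption.

\paragraph{The exact integrability condition}
Given this convergence, Vitali's theorem shows that $\EE|\cC_p(J)-c_p(\rho_D)|^2\to0$ if and only if
\[
\lim_{u\to\infty}\limsup_{N\to\infty}\EE\big[\cC_p(J)^2\,\one\{|\cC_p(J)|>u\}\big]=0.
\]
Model~S alone does not imply this condition. Let $\omega$ be uniform in $(0,1)$ and let $D=N\,\one\{\omega\le1/N\}\,\mathrm I_N$. Then $D=0$ for all large $N$, so Model~S holds with $\rho_D=\delta_0$, whereas $\EE\,\cC_1(J)^2=N$.

\end{document}
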